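# SPLICE: A Near-Linear Exact Algorithm for UAV Altitude and Speed Scheduling With Balloon-Shaped Ranges and Polynomial Power

Claude

*Autonomous unpublished manuscript*

***Abstract*—An uncrewed aerial vehicle (UAV) flies along a line and collects data from $n$ ground nodes (GNs) in a given order. It controls its speed and selects one of $K$ altitudes for each GN so as to minimize flight energy. For this problem, Huang et al. give the ASSUME algorithm with a bound of $O(n^4K)$ steps. We present SPLICE, a deterministic algorithm that finds an exact optimum in $O(nK\log^2(nK))$ real-RAM operations. It needs two conditions, both taken from their model. The range of each GN is balloon-shaped, meaning that it first widens and then narrows with altitude. Flight power is a convex polynomial of bounded degree in the speed, or has a bounded number of such pieces. For any positive convex Lipschitz power function, the method gives a $(1+\xi)$-approximation at an extra cost polylogarithmic in $1/\xi$. We also show that, when the ranges are given as a table, every deterministic exact algorithm must read $\Omega(nK)$ entries. For such input, SPLICE is therefore optimal up to a factor $O(\log^2(nK))$.**

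***Index Terms*—Uncrewed aerial vehicle, altitude scheduling, speed scheduling, dynamic programming, wavefront propagation.**

## I. Introduction

Sensors along pipelines, roads and power lines can be read by a UAV that passes over them, and propulsion dominates the energy cost of such a mission. Speed determines both the power drawn and the time spent near each GN. Altitude determines the stretch of the line from which a GN can be heard, and changing it costs energy.

Huang, Shan, Luo, Xiong and Wu [1] formulate the joint decision as the UAV altitude-speed scheduling and GN transmission switching (UASS-GTS) problem. Their main theorem [1, Theorem 5] states that ASSUME solves it in $O(n^4K)$ steps, where $K$ is the number of altitude levels. We know of no better bound for this problem. The input has only $N=nK$ ranges, but three difficulties stand in the way of a running time close to $N$.

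1. The best position for switching between two GNs depends on the GNs on both sides. An exact dynamic program must account for this continuous variable. The recurrence in [1] does not record it (see Section III-C).
2. Once position is part of the state, each altitude carries a nonconvex cost function with many pieces. We cannot afford to rewrite these functions at every GN.
3. Altitude changes require the pointwise minimum of two such functions. Their crossings must be found without scanning their pieces.

We keep one ordered list of pieces per altitude and move parts of lists between altitudes without copying them. The main new step concerns the third difficulty. We attach an integer *key* to each point of a cost function. The keys split a comparison into intervals on which the difference of the two functions is monotone, and all but one of the keys that a function contributes never occur in it again. Our contributions are as follows.

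- For balloon-shaped ranges and convex piecewise polynomial power of bounded complexity, we solve UASS-GTS exactly in $O(nK\log^2(nK))$ real-RAM operations (Theorem 2). This improves on $O(n^4K)$ whenever $\log K=o(n^{3/2})$.
- For balloon-shaped ranges and any positive convex Lipschitz power function, we obtain a near-linear approximation scheme (Corollary 1).
- We prove an $\Omega(nK)$ lower bound for deterministic exact algorithms that read the ranges from a table (Theorem 3).

Section II reviews related work, and Section III defines the problem. Section IV treats motion at a fixed altitude, and Section V adds altitude changes. Section VI gives the lower bound and the limitations. Section VII concludes.

## II. Related Work

Table I compares the closest results.

**TABLE I. Scheduling along a line**

| Work | Altitude choice | Switching positions | Steps |
|---|---|---|---|
| [2], [1, Theorem 4] | no | continuous | $O(n^2)$ |
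| [1, Theorem 5] | yes | optimized within constant-altitude blocks | $O(n^4K)$ |
| This paper, under (P) and (B) below | yes | continuous, jointly optimized | $O(nK\log^2(nK))$ |

### A. UAV Data Collection

Gong et al. [3] minimize flight time over sensors on a line at a fixed altitude. They use a dynamic program whose state is the switching position. Zeng et al. [4] derive a speed-dependent power model, and Al-Hourani et al. [5] relate coverage radius to altitude. The time-distance diagram that we start from is due to Shan et al. [2] and Huang et al. [1], who build on [6].

### B. Fixed-Altitude Scheduling

At a fixed altitude, the problem is closely related to shortest paths in a corridor [7] and to resource allocation with nested constraints [8], [9]. Near-linear algorithms are known for those problems, and we claim no advance for $K=1$. With altitude choice, the corridor itself becomes a decision and convexity is lost.

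### C. Propagation of Cost Functions

Several of our tools are standard:

- wavefronts stored in balanced trees [10];
- failure times of local certificates [11];
- non-crossing backward characteristics [12];
- lazy moves under a linear switching cost [13];
- merging ordered lists by whole segments [14];
- symbolic perturbation [15].

Casel et al. [16] tour step-disjoint ortho-convex polygons in near-linear time in the $L_1$ metric. Our regions have a similar shape, but our horizontal cost is nonlinear. What is new here is the amortized merging of Sections V-B and V-C, and the resulting bound.

## III. System Model and Problem Formulation

### A. Flight Energy Model

The power $p:[0,v_{\max}]\to(0,\infty)$ is convex and Lipschitz. Let $v^*$ be the smallest minimizer of $p(v)/v$, and put $\rho=p(v^*)/v^*$. The exact algorithm uses the following condition, which the cubic model of [1, Section VII-A] satisfies.

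**(P)** The function $p$ is piecewise polynomial, with a bounded number of pieces of bounded degree.

An altitude change from $h$ to $h'$ is made vertically between collections, at total cost $\eta|h-h'|$, where $\eta\ge0$. Starting at altitude $h$ costs $\iota(h)$. This is either $0$ or $\eta|h-H_{\rm init}|$ for a prescribed initial altitude $H_{\rm init}$.

### B. System Model

The available altitudes are $z_1<\dots<z_K$, and we call their indices *rows*. GN $i$ needs collection time $\tau_i>0$. In row $k$, its range is an interval $[s_i(k),f_i(k)]$ or is empty. We formalize the balloon shape described in [1, Section III-B] as follows.

**(B)** Each GN has a *peak* row $\kappa$ such that its ranges are nondecreasing under inclusion for $k\le\kappa$ and nonincreasing for $k\ge\kappa$.

The UAV starts at position $0$, may hover, and never flies backward. It ends in a given interval $[D_1,D_2]$ with $D_1\ge0$. This covers both a fixed destination and a free one.

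### C. Problem Formulation

*Definition 1 (UASS-GTS problem):* Choose an available altitude $h_i$ for each GN, a speed function $v(t)$, and $n$ nonoverlapping collection periods in index order. Period $i$ must last at least $\tau_i$, and during it the UAV must stay in the range of GN $i$ at altitude $h_i$. Minimize
$$\iota(h_1)+\eta\sum_{i=2}^n|h_i-h_{i-1}|+\int p(v(t))\,dt .$$

We assume $N=nK\ge2$. We count operations on a real RAM with unit-cost arithmetic, comparisons, and roots of polynomials of bounded degree. By quantifier elimination [17], a first-order statement of bounded size about boundedly many reals can be decided in $O(1)$ operations.

*Example:* Recurrence (10) of [1] adds the costs of constant-altitude blocks, each computed separately. Take one altitude and two GNs, each with range $[0,60]$ m and $\tau_i=10$ s. Use the power function of [1],
$$p(v)=0.07v^3+0.0391v^2-13.196v+390.95.$$
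The optimum is $20p(3)\approx7072$ J. Two separate blocks each use the whole range and give $20p(6)\approx6566$ J, which no flight attains. Read literally, the recurrence therefore does not compute the optimum. We work from Definition 1 instead.

## IV. Scheduling at a Fixed Altitude

### A. Crossing-the-Gates Problem and Some Optimal Properties

Put $m=2n$ and $T_i=\tau_1+\dots+\tau_i$. GN $i$ defines two *gates*:

- The *entry gate* $2i-1$ has time $t_{2i-1}=T_{i-1}$. It admits position $x$ in row $k$ if $x\ge s_i(k)$.
- The *exit gate* $2i$ has time $t_{2i}=T_i$. It admits $x$ in row $k$ if $x\le f_i(k)$.

Add gates $0$ and $m+1$ with $t_0=0$ and $t_{m+1}=T_n$. *Step* $g$ leads from gate $g$ to gate $g+1$ and has length $\Delta_g=t_{g+1}-t_g$. Zero and positive lengths alternate.

Encode an empty range by $s_i(k)=B$ and $f_i(k)=-B$, where $B$ exceeds $D_2$ and the absolute values of all range endpoints. Let $\Theta$ consist of all thresholds $s_i(k),f_i(k)$ together with $0,D_1,D_2,\pm B$. Let $\gamma$ be the least distance between distinct members of $\Theta$. Put
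$$\Lambda=\rho-p'(0+),\qquad \bar J=\rho D_2+p(0)T_n+\max_k\iota(z_k)+m\eta(z_K-z_1),$$
and fix $M>\Lambda+\rho+\bar J/\gamma$. Define
$$\phi(v)=\begin{cases}p(0)-Mv,&v<0,\\ p(v)-\rho v,&0\le v\le v^*,\\ 0,&v>v^*.\end{cases}$$
This function is convex, nonnegative and nonincreasing, and it is $\Lambda$-Lipschitz on $[0,\infty)$. Put $\psi(\tau,d)=\tau\phi(d/\tau)$ for $\tau>0$, with limit $\psi(0,d)=M\max(-d,0)$.

A *route* consists of positions $x_0,\dots,x_{m+1}$ and rows $k_0,\dots,k_m$. We require that $x_0=0$, that $x_{m+1}\in[D_1,D_2]$, and that each gate $g=1,\dots,m$ admits $x_g$ in row $k_g$. The cost of the route is
$$J=\iota(z_{k_0})+\eta\sum_{g=1}^m|z_{k_g}-z_{k_{g-1}}|+\sum_{g=0}^m\psi(\Delta_g,x_{g+1}-x_g)+\rho x_{m+1}.\tag{1}$$

*Lemma 1:* If the instance is feasible, every cheapest route has nondecreasing positions and yields an optimal schedule in $O(n)$ operations. Otherwise, no route has nondecreasing positions.

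*Proof:* We have $p(v)\ge\rho v+\phi(v)$. By Jensen's inequality, covering a distance $d\ge0$ in time at least $\tau$ costs at least $\rho d+\psi(\tau,d)$. The constant speed $\min(d/\tau,v^*)$ attains this bound, where the speed is $v^*$ if $\tau=0$. Hence every schedule gives a nondecreasing route whose cost is at most its energy.

Conversely, take a nondecreasing route. For GN $i$, replace $k_{2i-1}$ and $k_{2i}$ by the median of these two rows and the peak. By (B), both gates still admit their positions. The median lies between the two old rows, so the altitude cost does not increase. The speeds above then give a schedule of energy at most $J$.

A cheapest route exists because the sublevel sets of $J$ are compact. If the instance is feasible, its cost is at most $\bar J$. Suppose it has a backward step, and take a maximal run $x_a\ge\dots\ge x_b$ containing that step.

Slightly lowering the initial block of equal positions saves cost at rate $M$ and adds cost at rate at most $\Lambda$. This move must therefore violate a constraint, so $x_a\in\Theta$. Slightly raising the final block saves at rate $M$ and adds at rate at most $\max(\Lambda,\rho)$, so also $x_b\in\Theta$. Thus $J\ge M\gamma>\bar J$, a contradiction. □

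To control ties, we replace $\psi$ in (1) by
$$\Psi(\tau,d)=\psi(\tau,d)+\varepsilon\sqrt{\tau^2+d^2}.$$
The number $\varepsilon>0$ stays fixed until the proof of Theorem 2, where it is removed. The function $\psi$ is convex and positively homogeneous, and $\Psi(1,\cdot)$ is strictly convex. This gives three properties.

**(K1)** $\Psi(u+u')\le\Psi(u)+\Psi(u')$, with equality exactly when one vector is a nonnegative multiple of the other.

**(K2)** If $y\le y'$ and $x\le x'$, then
$$\Psi(\tau,x-y)+\Psi(\tau,x'-y')\le\Psi(\tau,x'-y)+\Psi(\tau,x-y').$$

**(K3)** For $(\tau,d)\ne(0,0)$, the subdifferential of $\Psi(\tau,\cdot)$ at $d$ depends only on the slope $d/\tau\in[-\infty,\infty]$. A larger slope has strictly larger subgradients.

For a lower semicontinuous $F:\mathbb R\to[0,\infty]$ that is finite somewhere, define its *propagation*
$$(S_\tau F)(x)=\min_y\{F(y)+\Psi(\tau,x-y)\}.\tag{2}$$
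This function is finite and Lipschitz. By (K1), $S_\tau S_{\tau'}=S_{\tau+\tau'}$. By (K2), the leftmost minimizer in (2) is nondecreasing in $x$.

### B. Propagating Lists of Arcs

An *arc* is a function $\alpha(t,x)=c+\Psi((t,x)-P)$, where the point $P$ is its *origin*. Its *slope* at $(t,x)$ is the slope of the segment from $P$ to $(t,x)$. A *piece* at time $t$ is an arc restricted to a closed interval of positions, possibly a single point. A *list* is a left-to-right sequence of pieces in which consecutive intervals share an endpoint. It represents the minimum of its pieces, and it is $\infty$ outside their intervals.

Finite endpoints are called *breakpoints*. Each is marked *settled* or *fresh*. A settled breakpoint must satisfy three conditions:

- Both adjacent intervals have positive length.
- The two arcs have distinct origins, both earlier than $t$.
- The arcs agree there, and the left slope is at least the right slope.

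The difference of the two slopes is a nonzero affine function of $x$. By (K3), the difference of the arcs is strictly increasing where this function is nonnegative. A settled breakpoint is therefore determined by $t$ and its two arcs, and we do not store it. Fresh breakpoints are stored explicitly.

An *edit* cuts a list at a point, concatenates two lists, adds a constant to a list, or discards a list. Breakpoints at cuts are marked fresh.

Consider a step from time $t$ to time $t'$. The *extension* $E_r$ of piece $r$ is the propagation of that piece alone. A piece is *redundant* if its extension is nowhere strictly below the extensions of all its neighbors.

*Lemma 2:* Delete redundant pieces one at a time until none remains. The remaining extensions give the propagated function on consecutive intervals of positive length. On its interval, each extension consists of at most three arcs: its own arc, and arcs with origin $(t,y)$ for its fresh endpoints $y$. If $t'>t$, all breakpoints can be marked settled once identical neighbors are joined. If $t'=t$, a settled breakpoint between two surviving pieces stays settled.

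*Proof:* By (K2), $E_r-E_{r'}$ is nondecreasing for $r<r'$. Deleting a redundant piece preserves the minimum. At the end, each extension is strictly below its neighbors at some point. These points increase along the list, and consecutive extensions cross between them. This gives the intervals.

For a piece $(\alpha,I)$, let $y^\circ(x)$ be the position at time $t$ of the segment from its origin to $(t',x)$. If the origin has time $t$, take the position of the origin. By (K1) and convexity, the point of $I$ nearest to $y^\circ(x)$ is a minimizer for the extension. The extension thus equals $\alpha$ when $y^\circ(x)\in I$. Otherwise it is an arc from an endpoint of $I$.

Suppose a settled breakpoint $y$ is a minimizer in (2) for $x$. Then $y^\circ(x)\ge y$ for its left arc and $y^\circ(x)\le y$ for its right arc. If $t'=t$, this forces $x=y$. If $t'>t$, the slope $v$ from $(t,y)$ to $(t',x)$ satisfies $v_{\rm left}\le v\le v_{\rm right}\le v_{\rm left}$. In both cases $x$ is unique, so a settled breakpoint creates no arc of positive length.

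If $t'>t$, the two segments reaching a new breakpoint cross time $t$ in list order. This gives the slope condition. Arcs that have the same origin and agree at a point are identical. If $t'=t$, two extensions still agree at their common settled breakpoint, which can be kept. □

We will use the following consequence. If a piece keeps its arc from time $\bar t$ to time $t$, then its extension from time $\bar t$ equals that arc on its interval at time $t$.

Call a piece *quiet* if it has no fresh endpoint. Number a quiet piece $2$ and its neighbors $1$ and $3$, ignoring a missing neighbor. Let $\bar E_1,\bar E_2,\bar E_3$ be their extensions from a time $\bar t$, viewed as functions of time and position. Piece $2$ *passes at* $t\ge\bar t$ if $\bar E_2(t,\cdot)$ is somewhere strictly below both others. The triple is *intact* as long as its arcs survive, joined by the same settled breakpoints.

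*Lemma 3:* Let $\bar t\le t\le t'$.

(a) If piece $2$ passes at $t'$, it passes at $t$. If the triple is also intact at $t$, piece $2$ is not redundant at the start of the step from $t$ to $t'$.

(b) If the triple is intact at $t'$, piece $2$ passes at $t'$.

*Proof:* (a) Let $x$ witness passing at $t'$. Choose $y$ with $\bar E_2(t',x)=\bar E_2(t,y)+\Psi(t'-t,x-y)$. The same relation holds with "$\le$" for indices $1$ and $3$. Hence $y$ witnesses passing at $t$.

If the triple is intact, the nondecreasing functions $\bar E_1-\bar E_2$ and $\bar E_2-\bar E_3$ vanish at the current left and right endpoints of piece $2$, respectively. So $y$ lies in its current interval, which gives $E_2(x)\le\bar E_2(t',x)$. Also $E_r(x)\ge\bar E_r(t',x)$ for $r=1,3$. Thus piece $2$ is not redundant.

(b) Let $x_0$ be the left endpoint of piece $2$ at time $t'$, and let $x$ be an interior point. Let $u$ be the position at time $\bar t$ of the segment from its origin to $(t',x_0)$. Let $u'\le u$ be a minimizer for $\bar E_1(t',x)$. With $\tau=t'-\bar t$, (K1) and then (K2) give
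$$\begin{aligned}\bar E_1(t',x_0)+\bar E_2(t',x)&<\alpha_1(\bar t,u')+\Psi(\tau,x_0-u')+\alpha_2(\bar t,u)+\Psi(\tau,x-u)\\&\le\bar E_1(t',x)+\bar E_2(t',x_0).\end{aligned}$$
The two values at $x_0$ are equal, so $\bar E_2(t',x)<\bar E_1(t',x)$. The comparison with piece $3$ is symmetric. □

Each quiet piece gets an *alarm* at the first gate time at which it does not pass. By Lemma 3(a), binary search finds this time in $O(\log N)$ operations. Whenever an edit or a step changes the sequence of pieces or their marks, we reset the alarms within two places of the change.

**Algorithm 1: PROPAGATE (from $t$ to $t'$).**

1. Form a work set of all non-quiet pieces and all pieces whose alarm rings at $t'$.
2. While the set is nonempty, remove a piece from it. If that piece is redundant, delete it and add its neighbors to the set. Always use the intervals from time $t$, saving them before a deletion.
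3. Replace each surviving non-quiet piece by its arcs of positive length. Join identical neighbors.
4. Mark breakpoints as settled where Lemma 2 allows, mark the others as fresh, and reset alarms.

*Theorem 1:* Assume (P). Start with $K$ single-point lists and carry $K$ lists through all steps, with $O(N)$ edits in total between steps. The edits and steps take $O(N\log N)$ operations. At any time, a piece and its constant can be found by position or by rank in $O(\log N)$ operations.

*Proof:* Algorithm 1 is correct by Lemmas 2 and 3(a). Store each list in a balanced tree with neighbor links. Each piece stores the difference between its constant and that of its predecessor, and each subtree stores its size and the sum of these differences. Searches and local changes then take logarithmic time. Discarding a list is charged to its pieces.

An edit creates $O(1)$ pieces and fresh breakpoints. In one step, a fresh breakpoint creates at most two arcs. A positive step leaves no fresh breakpoint. No alarm rings in a zero step, so every run of pieces deleted in it contains a non-quiet piece. A zero step therefore multiplies the number of fresh breakpoints by at most a constant. Since zero steps are never consecutive, only $O(N)$ pieces and fresh breakpoints are ever created.

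By Lemma 3(b), an alarm rings only in a step where an arc of its triple disappears. There are thus $O(N)$ tests, changes and alarm resets, each costing $O(\log N)$. □

## V. Solution to UASS-GTS Problem

### A. A Recurrence With Lazy Altitude Changes

We keep a function $U_k^g$ for row $k$ just before gate $g$, and a function $\tilde U_k^g$ just after it. Initially $\tilde U_k^0$ equals $\iota(z_k)$ at $0$ and $\infty$ elsewhere. Put $U_k^{g+1}=S_{\Delta_g}\tilde U_k^g$, and define
$$L_k^g=\min_{l\le k}\{U_l^g+\eta(z_k-z_l)\},\qquad R_k^g=\min_{l\ge k}\{U_l^g+\eta(z_l-z_k)\}.$$
Define $\tilde L_k^g$ and $\tilde R_k^g$ from the functions $\tilde U_l^g$ in the same way.

We describe an exit gate with thresholds $w(k)$ and peak $\kappa$, and we omit the index $g$. Entry gates are the mirror image in $x$. For $x>w(k)$, put $\tilde U_k(x)=\infty$. For $x\le w(k)$, let $\tilde U_k(x)$ be the least of the applicable values
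$$\begin{cases}U_k(x)&\text{always},\\ L_k(x)&\text{if }1<k\le\kappa\text{ and }x\ge w(k-1),\\ R_k(x)&\text{if }\kappa\le k<K\text{ and }x\ge w(k+1).\end{cases}\tag{3}$$

By (B), the rows admitting $x$ form an interval. It contains $\kappa$ unless it is empty. If $l^*$ is the row of this interval nearest to $l$, then (3) gives
$$\tilde U_{l^*}(x)\le U_l(x)+\eta|z_{l^*}-z_l|.\tag{4}$$

*Lemma 4:* The least perturbed route cost is the minimum of $\rho x+U_k^{m+1}(x)$ over all $k$ and all $x\in[D_1,D_2]$. Moreover, every arc created when propagating the functions $\tilde U_k^g$ has its origin at a position in $\Theta$.

*Proof:* Put $V_k=\min(L_k,R_k)$. At each gate,
$$\min_l\{\tilde U_l(x)+\eta|z_k-z_l|\}=\min_{l\text{ admitting }x}\{V_l(x)+\eta|z_k-z_l|\}.$$
Here "$\ge$" follows from $\tilde U_l\ge V_l$. The reverse inequality follows from (4), since $l^*$ lies between $l$ and every admitting row. Hence $V_k^g(x)$ satisfies the Bellman recurrence for reaching gate $g$ at position $x$ in row $k$. This proves the first claim.

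An arc with origin $(t_g,y)$ is created only if $y$ is a minimizer in (2) for a whole interval of positions $x$. Suppose $y\notin\Theta$. Near $y$, the function $\tilde U_k^g$ is a minimum of finitely many functions $U_l^g+\text{const}$. Choose one that attains the minimum at $y$, and follow a minimizer back to a point $P$ at gate $g-1$. If $P=(t_g,y)$, repeat this once to reach an earlier time.

We obtain $P\ne(t_g,y)$ and an arc with origin $P$ that bounds $\tilde U_k^g$ from above near $y$, with equality at $y$. So $y$ is a local, and hence global, minimizer of the convex cost of going from $P$ to $(t_{g+1},x)$ through gate $g$. By (K1), $(t_{g+1},x)$ lies on the ray from $P$ through $(t_g,y)$. Since $P$ is earlier than $t_{g+1}$, this allows at most one $x$, a contradiction. □

### B. Waves and Their Keys

Let $O_0=\emptyset$, and let $O_1,\dots,O_m$ be open sets. A *wave* for these sets is a sequence of functions such that $F^{g+1}=S_{\Delta_g}\tilde F^g$ and $\tilde F^g=F^g$ on $O_g$.

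The *trace* of $F^g$ at $x$ starts with $y_g=x$. It repeatedly takes $y_{i-1}$ to be the leftmost minimizer in (2) for $F^i(y_i)$. It stops at the first index $j<g$ reached with $y_j\notin O_j$. The point $(t_j,y_j)$ is its *foot*.

*Lemma 5:* A trace lies on the segment from its foot $P$ to $(t_g,x)$. Suppose $F^g$ equals an arc near $x$, and $(t_g,x)$ is neither $P$ nor the origin of that arc. Then the segment has the slope of the arc.

*Proof:* The sets $O_i$ are open. So for $y'_j=y_j$ and all $y_i'$ close to $y_i$, $j<i\le g$,
$$F^g(y'_g)\le\tilde F^j(y_j)+\sum_{i=j}^{g-1}\Psi(\Delta_i,y'_{i+1}-y'_i).$$
Equality holds for the trace. With both ends fixed, the trace is thus a local minimizer of a convex sum. It is a global minimizer, and it is straight by (K1).

Now use nearby straight segments from $P$. They show that an arc with origin $P$ bounds $F^g$ from above near $x$, with equality at $x$. This arc and the given arc share a subgradient at $x$, so their slopes agree by (K3). □

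The sets form a *corridor* if $O_g$ has the form $(-\infty,u)$ at exit gates and $(u,\infty)$ at entry gates. The complement of $O_g$ is then the *wall* at gate $g$. A trace that stops at gate $j$ has *key* $j$ if this is an exit gate, key $-j$ if it is an entry gate, and key $0$ if $j=0$.

Take two traces with different keys, and consider the later of their two stopping gates. There one trace is in the wall and the other is not. The sign convention gives the following fact.

**(O)** At that gate, the trace with the smaller key is strictly to the left of the other.

Let $q_g(F)$ be the number of distinct keys of $F^g$ at points of the wall at gate $g$.

*Lemma 6:* For a wave in a corridor, the key is nondecreasing in $x$, and $\sum_{g=1}^m q_g(F)\le2m$.

*Proof:* Leftmost minimizers are monotone, so traces preserve the weak order of their starting positions. By (O), keys are monotone.

Let $\mathcal K_g$ be the set of all keys of $F^g$. By monotonicity, at most one key occurs both in $O_g$ and in the wall. A key of $F^{g+1}$ is either the key belonging to gate $g$ or a key of $F^g$ at a point of $O_g$. Hence
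$$|\mathcal K_{g+1}|\le|\mathcal K_g|-q_g(F)+2 .$$
Sum over $g$, using $|\mathcal K_1|=1\le|\mathcal K_{m+1}|$. □

For $1\le k<K$, define a corridor $O^k$ by putting
$$O_g^k=\{x:x<\min(w(k),w(k+1))\}$$
at an exit gate, and the mirror image at an entry gate.

*Lemma 7:* Both $L_k$ and $R_{k+1}$ are waves in $O^k$. At each gate $1,\dots,m$, one of $\tilde L_k$ and $\tilde R_{k+1}$ is infinite on the wall of $O^k$, except at its endpoint. For $K\ge2$, $U_k$ is a wave in $O^{k-1}\cap O^k$, where an undefined corridor is omitted.

*Proof:* Propagation commutes with minima and with adding constants, so it suffices to examine one gate. By symmetry, take an exit gate, and let $x\in O_g^k$.

A row $l\le k$ could use the third option in (3) only if $l\ge\kappa$ and $x\ge w(l+1)\ge w(k+1)$. This is impossible. So $\tilde U_l(x)\ge L_l(x)$ for all $l\le k$, and therefore $\tilde L_k(x)\ge L_k(x)$. Row $k$ admits $x$, so $l\le l^*\le k$ for every $l\le k$. Thus (4) gives the reverse inequality. The proof for $R_{k+1}$ is symmetric.

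If $k<\kappa$, no row $l\le k$ admits a point beyond the wall endpoint $w(k)$. If $k\ge\kappa$, no row $l\ge k+1$ admits a point beyond the wall endpoint $w(k+1)$. This proves the second claim. The third is immediate from (3). □

The algorithm never stores $L_k$ or $R_k$ in full. It forms them only on the half-lines where (3) and the next merge need them.

### C. Merging Two Lists

We need one geometric query: given a line and a gate $g$, find the last earlier gate at which the line meets the wall of a given corridor.

Store the wall endpoints of the exit gates in a balanced tree ordered by gate, with the lower convex hull at each node. Use a second tree with upper hulls for the entry gates. A node contains a wall that meets the line exactly when the wall at its supporting hull vertex does. A query visits a connected set of $O(\log N)$ nodes and locates the same slope among the hull edges of each.

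Fractional cascading [18] locates one number in sorted lists at $r$ connected nodes of a bounded-degree tree in $O(r+\log s)$ operations. It needs $O(s)$ preprocessing, where $s$ is the total list size. Each query therefore costs $O(\log N)$, and preprocessing all corridors costs $O(N\log N)$.

*Lemma 8:* Assume (P) and (B). Fix a gate $1\le g\le m$ and a row $k<K$. Let $L=L_k$, and let $A$ be $U_{k+1}$ or $R_{k+1}$. Put $q=q_g(L)+q_g(A)$, using the corridors of Lemma 7. Suppose we have lists for $L^g$ and $A^g$ on the wall of $O^k$ at gate $g$, with all origins at positions in $\Theta$. For any constant $c$, a list for $\min(L^g+c,A^g)$ on that wall can be formed with $O(q)$ edits and $O(q\log^2N)$ further operations. The same holds with the order of the rows reversed.

*Proof:* Write $O=O^k$ and $R=R_{k+1}$. Let $\hat O\subseteq O$ be the corridor of $A$. Call a point of the wall *regular* if it is outside $\Theta$ and is not a breakpoint of either list.

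*Step 1: Signatures.* For regular $x$, let $\lambda$ be the key of the trace of $L$, and let $\mu$ be the key of the trace of $A$. Put $j=|\lambda|$ and $b=|\mu|$. Let $(t_b,y)$ be the foot of the trace of $A$. Call $x$ a *corner point* if $y\in O_b$ and $y$ is the endpoint of $\hat O_b$.

If $x$ is not a corner point, we extend the trace of $A$ to a wall of $O$. Nothing is needed if $y\notin O_b$. Otherwise, $A=U_{k+1}$ and $y$ lies in the open set $O_b\setminus\overline{\hat O_b}$. At an exit gate, this means
$$w(k+2)<y<\min(w(k),w(k+1)).$$
Then $k+1\ge\kappa$, and (3) gives $\tilde A^b=R^b$ on this open set. Entry gates are symmetric. We continue with the trace of $R^b$ at $y$.

The result is a trace of the wave that follows $R$ up to gate $b$ and follows $A$ afterwards. So Lemma 5 applies to it. In both cases, let $\nu$ be the key in $O$ of the extended trace. Since $\tilde R\le\tilde A$, the function $\tilde R$ is finite at its foot.

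The *signature* of $x$ consists of $\lambda$, $\mu$, whether $x$ is a corner point, and one more item:

- For a non-corner point, it is the sign of $\nu-\lambda$.
- For a corner point with $j<b$, it records whether the trace of $L$ has position at least $y$ at gate $b$.
- For a corner point with $j\ge b$, it is empty.

*Step 2: There are $O(q)$ signatures, and each occupies an interval of regular points.* The keys $\lambda$ and $\mu$ are monotone, and the wall of $O$ is contained in that of $\hat O$. So at most $q$ pairs $(\lambda,\mu)$ occur, each on an interval.

Fix a pair. The position $y$ is monotone in $x$, so the corner points form an initial or a final part of this interval. Among non-corner points, the extended traces preserve order, so $\nu$ is monotone by (O). Among corner points, the position of the trace of $L$ at gate $b$ is monotone when $j<b$. Each pair therefore gives at most five signatures, each on an interval.

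*Step 3: The difference $A^g-L^g$ is monotone on each such interval.* We first find a gate $i<g$ at which the signature determines a weak order between the two trace positions $y^A$ and $y^L$.

- For a non-corner point with $\nu\ne\lambda$, apply (O).
- For a non-corner point with $\nu=\lambda$, take $i=j$. If $j=0$, both positions are $0$. Otherwise both lie in the wall, and Lemma 7 places a specified one at its endpoint.
- For a corner point with $j\ge b$, take $i=j$. Then $y^A\in O_j$ and $y^L\notin O_j$.
- For a corner point with $j<b$, take $i=b$.

In every case, $y^A=y^L$ is possible only at a member of $\Theta$.

Suppose the order is $y^A\le y^L$. If $t_i<t_g$, Lemma 5 shows that the arc of $A$ at $x$ has slope at least that of $L$. If $t_i=t_g$, then $y^A<x$ or $y^L>x$, because $x\notin\Theta$. So the arc of $A$ has slope $+\infty$, or the arc of $L$ has slope $-\infty$, and the same conclusion holds.

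By (K3), the Lipschitz function $A^g-L^g$ is nondecreasing on the interval. The opposite order makes it nonincreasing.

*Step 4: A signature can be computed in $O(\log N)$ operations.* Locate the two arcs at $x$. If an arc has finite slope, Lemma 5 puts its trace, extended where applicable, on the line of that slope through $(t_g,x)$. Line queries then give the required keys and positions.

If an arc has infinite slope, its trace and any extension stop at gate $g-1$, and $t_{g-1}=t_g$. Only the corner test for $A$ remains. There is no corner if $b=0$. Otherwise $b$ is an exit gate, and the endpoint $u$ of $\hat O_b$ is the leftmost point of its wall. Hence $y=u$ exactly when $A^g(x)=\tilde A^b(u)+\Psi(0,x-u)$. We save the value $\tilde A^b(u)$ when processing gate $b$.

*Step 5: The sweep.* Start at the finite end of the wall. We describe an exit gate, where the sweep moves right. The signature just to the right of a point is computed by deciding each test for all sufficiently small positive offsets.

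From the current point $x$, use binary search in both lists to find the last breakpoint $x'\ge x$ that has the same signature just to its right as $x$ has. Take $x'=x$ if there is none. Let $x''$ be the next breakpoint of either list, or $\infty$.

On $[x,x']$, the difference is monotone. Binary search finds the at most one switch of the minimum there. On $[x',x'']$, each list is a single arc. The slopes of two arcs change order $O(1)$ times, so $O(1)$ switches suffice there. Continue from $x''$, where the signature has changed.

There are $O(q)$ rounds, each costing $O(\log^2N)$. Finally, cut both lists at the switches, concatenate the winning parts, and discard the others. □

### D. The SPLICE Algorithm

Lines 2(b)–(d) below are written for an exit gate and are mirrored for an entry gate. A side of the peak that has no rows is skipped.

**Algorithm 2: SPLICE.**

1. Compute $M$ and the peaks. Build the line-query structures and the lists $\tilde U_k^0$.
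2. For $g=1,\dots,m$:
   - (a) Apply PROPAGATE to all rows, obtaining the lists $U_k^g$.
   - (b) Cut row $1$ at $w(1)$, and call the removed right part $Z$. For $k=2,\dots,\kappa-1$, cut row $k$ at $w(k-1)$ and merge its right part with $Z+\eta(z_k-z_{k-1})$. Cut the result at $w(k)$, append the left part to row $k$, and call the right part $Z$.
   - (c) Do the same from row $K$ down to row $\kappa+1$, obtaining $Z'$.
   - (d) Cut row $\kappa$ at the smaller of $w(\kappa-1)$ and $w(\kappa+1)$. Merge its right part with the corresponding list $Z$ or $Z'$, plus the altitude cost. Repeat on the result with the other threshold and list. Discard the part beyond $w(\kappa)$, and concatenate the rest.
3. Apply PROPAGATE once more. Minimize $\rho x+U_k^{m+1}(x)$ over all pieces, subject to $x\in[D_1,D_2]$.
4. Recover a cheapest route and convert it by Lemma 1.

*Theorem 2:* Under (P) and (B), SPLICE finds an exactly optimal solution of the UASS-GTS problem, or reports infeasibility, in $O(nK\log^2(nK))$ real-RAM operations.

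*Proof:* *Correctness for fixed $\varepsilon$.* We have $L_k=\min\{U_k,L_{k-1}+\eta(z_k-z_{k-1})\}$. By induction, after row $k$ is processed in Line 2(b), $Z$ represents $L_k$ on $[w(k),\infty)$. This half-line is the wall of $O^k$. Row $k$ then represents (3). Line 2(c) is symmetric.

In Line 2(d), the first merge produces $L_\kappa$ or $R_\kappa$. The second compares it with $R_{\kappa+1}$ or $L_{\kappa-1}$, respectively. Thus the peak row also represents (3), and Lemma 8 covers every merge. By Lemma 4, Line 3 finds the least perturbed cost.

*Running time.* There are $O(K)$ waves, and each number $q_g(F)$ is charged by at most two merges. By Lemma 6, the values $q$ of all merges sum to $O(Km)=O(N)$. By Lemma 8, the merges use $O(N)$ edits and $O(N\log^2N)$ operations. The rest of Line 2 uses $O(N)$ edits. By Theorem 1, all edits and propagations cost $O(N\log N)$. So do the preprocessing and the final minimization.

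*Recovering the route.* Log all changes to the lists and undo them in reverse order. For a step, the arc at the current position gives a minimizer in (2), namely the point $y^\circ$ from the proof of Lemma 2. At a gate, evaluating all $K$ rows at the current position gives a row that attains (3). The evaluations cost $O(K\log N)$ per gate, and undoing a change costs no more than making it.

*Removing $\varepsilon$.* Treat $\varepsilon$ as a symbol, and decide each test for all sufficiently small $\varepsilon>0$. There are finitely many tests, so this run agrees with the actual run for every sufficiently small $\varepsilon$. Each test still costs $O(1)$, because all quantities have descriptions of bounded size:

- Origins have positions in $\Theta$, by Lemma 4. The position of a new origin is semialgebraic in $\varepsilon$, hence constant for small $\varepsilon$. We store that constant.
- Arc constants therefore have the form $c_0+c_1\varepsilon$ and are stored as two reals.
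- A settled breakpoint is defined by two arcs.
- A breakpoint made by an edit is a threshold, an existing breakpoint, or a boundary point of the set where one arc is below another.
- A breakpoint made by a zero step is defined by boundedly many arcs and earlier breakpoints. The next step settles it, so these descriptions do not nest further.
- The final position is defined by one piece and $[D_1,D_2]$. Every recovered position is an affine function of it, with real coefficients.

The recovered rows do not depend on $\varepsilon$. The positions are bounded semialgebraic functions of $\varepsilon$, so they have limits as $\varepsilon\to0$. Each limit is computed in $O(1)$ operations. All constraints are closed, so the limits form a route.

Fix a cheapest unperturbed route, with cost $J^*$ and Euclidean length $\ell^*$ in the time-position plane. The recovered route satisfies $J\le J^*+\varepsilon\ell^*$, so its limit has cost $J^*$. By Lemma 1, the limit either gives an optimal schedule or has a backward step, in which case the instance is infeasible. □

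Condition (P) can be dropped at the price of a small error.

*Corollary 1:* Assume (B). Let $p$ be convex and accessible by unit-cost evaluation, with a known Lipschitz constant $\Gamma$ and a known lower bound $p_{\min}>0$. For $\xi>0$, put $Q=2+\lceil\Gamma v_{\max}/(\xi p_{\min})\rceil$. On a feasible instance, a schedule within a factor $1+\xi$ of the optimum can be found in $O(N\log^2N\log^2Q)$ operations.

*Proof:* Let $\bar p$ interpolate $p$ linearly on $Q$ equal subintervals, with values computed on demand. It is convex, and $p\le\bar p\le(1+\xi)p$. It therefore suffices to solve the problem exactly for $\bar p$. Its speed $v^*$ is found by binary search, since $v\bar p'(v)-\bar p(v)$ is nondecreasing.

Every constant-time operation of SPLICE that involves the power function reduces to boundedly many of three tasks:

- evaluating an arc;
- finding an extreme zero of a monotone difference of two arcs or extensions;
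- minimizing an arc plus a linear function.

In particular, a redundancy test compares two extreme zeros. An evaluation costs $O(\log Q)$. For the other two tasks, use binary search over the positions at which the slope of an arc equals an interpolation knot. After $O(\log Q)$ evaluations, only boundedly many pieces of $\bar p$ remain relevant. Each operation thus costs $O(\log^2Q)$, and the proof of Theorem 2 applies. □

## VI. Lower Bound and Limitations

### A. Lower Bound

*Theorem 3:* Fix a power function $p$ as in Section III-A, a coefficient $\eta>0$, the $K$ altitudes, and $n\ge3$. Consider a deterministic algorithm that learns the ranges by reading table entries and is exact on all instances satisfying (B). On some such instance, it reads at least $\lfloor(n-1)/2\rfloor(K-1)$ entries.

*Proof:* Give all GNs the same time $\tau$, with $\tau p(0)>4\eta(z_K-z_1)$. The function $\phi$ decreases strictly from $p(0)$ to $0$ on $[0,v^*]$. So the equations
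$$\tau\phi(2r_k/\tau)+2\eta(z_k-z_1)=\tau p(0)/2\tag{5}$$
define radii $0<r_1<\dots<r_K<\tau v^*/2$.

Place GN $i$ at $2i\tau v^*$, and put $D_1=D_2=2(n+1)\tau v^*$. Call GN $i$ *free* if $i$ is even and $i<n$. A free GN has radius $r_k$ in row $k$. Every other GN has radius $r_1$ in row $1$ and empty ranges in the other rows.

Ranges of different GNs are disjoint. For given altitudes, the least energy is therefore a constant plus the left side of (5), summed over the free GNs. All choices of rows for the free GNs tie.

Suppose the algorithm does not read entry $(i,k)$ of a free GN and outputs a row other than $k$ for that GN. Enlarge this one range slightly, preserving (B) and disjointness. Every optimal schedule now uses row $k$ for GN $i$, but the output is unchanged. So at least $K-1$ entries of each free GN must be read. □

### B. Limitations and Future Research Directions

The proofs use (B) in an essential way. Channel parameters for which the radius has several separated local maxima are not covered. As in [1], the collection order is fixed, the altitudes come from a finite set, and acceleration is free.

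The upper bounds count real-RAM operations rather than bit operations, and we report no experiments. The lower bound concerns tabulated ranges, so ranges given by a formula might allow a smaller dependence on $K$. It remains open whether the logarithmic factors can be removed, and whether near-linear time is possible without (B).

## VII. Conclusion

For balloon-shaped ranges and convex piecewise polynomial power of bounded complexity, the UASS-GTS problem can be solved exactly in $O(nK\log^2(nK))$ real-RAM operations. The previous bound was $O(n^4K)$. The algorithm keeps the switching position as a continuous state and pays for each merge with keys that do not recur. For tabulated ranges, no deterministic exact algorithm can be faster by more than a factor $O(\log^2(nK))$.

## References

[1] J. Huang, F. Shan, J. Luo, R. Xiong, and W. Wu, "ASSUME: An optimal algorithm to minimize UAV energy by altitude and speed scheduling," *IEEE Trans. Mobile Comput.*, 2025, doi: 10.1109/TMC.2025.3581929.

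[2] F. Shan, J. Luo, R. Xiong, W. Wu, and J. Li, "Looking before crossing: An optimal algorithm to minimize UAV energy by speed scheduling with a practical flight energy model," in *Proc. IEEE INFOCOM*, 2020.

[3] J. Gong, T.-H. Chang, C. Shen, and X. Chen, "Flight time minimization of UAV for data collection over wireless sensor networks," *IEEE J. Sel. Areas Commun.*, vol. 36, no. 9, pp. 1942–1954, 2018.

[4] Y. Zeng, J. Xu, and R. Zhang, "Energy minimization for wireless communication with rotary-wing UAV," *IEEE Trans. Wireless Commun.*, vol. 18, no. 4, pp. 2329–2345, 2019.

[5] A. Al-Hourani, S. Kandeepan, and S. Lardner, "Optimal LAP altitude for maximum coverage," *IEEE Wireless Commun. Lett.*, vol. 3, no. 6, pp. 569–572, 2014.

[6] M. A. Zafer and E. Modiano, "A calculus approach to energy-efficient data transmission with quality-of-service constraints," *IEEE/ACM Trans. Netw.*, vol. 17, no. 3, pp. 898–911, 2009.

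[7] D. T. Lee and F. P. Preparata, "Euclidean shortest paths in the presence of rectilinear barriers," *Networks*, vol. 14, 1984.

[8] T. Vidal, D. Gribel, and P. Jaillet, "Separable convex optimization with nested lower and upper constraints," arXiv:1703.01484, 2017.

[9] M. H. H. Schoot Uiterkamp, J. L. Hurink, and M. E. T. Gerards, "A fast algorithm for quadratic resource allocation problems with nested constraints," arXiv:2009.03880, 2020.

[10] J. Hershberger and S. Suri, "An optimal algorithm for Euclidean shortest paths in the plane," *SIAM J. Comput.*, vol. 28, 1999.

[11] J. Basch, L. J. Guibas, and J. Hershberger, "Data structures for mobile data," *J. Algorithms*, vol. 31, 1999.

[12] C. M. Dafermos, "Generalized characteristics and the structure of solutions of hyperbolic conservation laws," *Indiana Univ. Math. J.*, vol. 26, 1977.

[13] M. Lin, A. Wierman, L. L. H. Andrew, and E. Thereska, "Dynamic right-sizing for power-proportional data centers," *IEEE/ACM Trans. Netw.*, vol. 21, 2013.

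[14] J. Iacono and Ö. Özkan, "Mergeable dictionaries," in *Proc. ICALP*, 2010.

[15] H. Edelsbrunner and E. P. Mücke, "Simulation of simplicity: A technique to cope with degenerate cases in geometric algorithms," *ACM Trans. Graph.*, vol. 9, 1990.

[16] K. Casel, S. Kisfaludi-Bak, L. Kleist, J. S. K. Lamme, E. Oh, and Y. Wang, "Touring a sequence of orthogonal polygons," arXiv:2605.07882, 2026.

[17] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed. Univ. of California Press, 1951.

[18] B. Chazelle and L. J. Guibas, "Fractional cascading: I. A data structuring technique" and "II. Applications," *Algorithmica*, vol. 1, 1986.
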